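# Removing the Separation Assumption from Adaptive Smoothing via Label-Free Accuracy Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive smoothing mixes a standard classifier and a robust classifier with an input-dependent weight. Bai, Anderson, and Sojoudi proved that some weight function matches the better classifier under every perturbation distribution, provided that the attack balls of different classes are disjoint. We remove this assumption. On any finite test set and at any attack radius, a policy that stores one scalar and receives no label feedback matches the better classifier over $T$ queries up to an explicit $O(T^{-1/2})$ term. This term is zero under separation, which recovers the original theorem. For Gaussian-smoothed classifiers, the policy can be learned from clean samples of any bounded distribution, with a guarantee independent of the dimension. Lower bounds show that memory is necessary, that the rate in $T$ is optimal, and that the constant in the smoothed case has the optimal exponential order.

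## 1 INTRODUCTION

Classifiers trained to resist adversarial perturbations usually lose accuracy on clean inputs. Adaptive smoothing [Bai et al., 2022] responds by keeping an accurate model and a robust model, and letting a policy decide how much to trust each one. Its justification is an existence theorem: a single policy can be at least as accurate as both models, whatever the distribution of the perturbation.

That theorem assumes that no attacked input can be reached from two classes. The label is then a function of the attacked input, and the proof uses this function to select a correct model. The assumption fails once the attack radius reaches half the distance between two classes. For Gaussian mixtures it fails at every radius.

Later work has developed other parts of the framework. The journal version [Bai et al., 2024a] retains the existence theorem and certifies mixtures with a fixed weight. Bai et al. [2024b] transform the base confidences, and Zhang et al. [2025] extend the certificates to mixtures of experts. To our knowledge, the separation assumption has not been removed.

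This paper removes it. Even when an individual attacked input has an ambiguous label, the accuracy difference between the two models can be estimated without bias from attacked inputs alone. In Section 3, we construct such an estimate for every finite test set and obtain our main theorem. In Section 4, we treat general data distributions and remove the need to know the labeled test set for smoothed classifiers. Section 5 gives lower bounds.

Several neighboring results have different benchmarks. Bhagoji et al. [2019] and Pydi and Jog [2020] determine the best worst-case risk on overlapping classes, and Hanneke and Shaeiri [2026] give optimal sample complexities for competing with the best worst-case risk in a hypothesis class. Here, the mixture must compete with the better model under each attack separately. Mansour et al. [2008] and Cortes et al. [2026] construct gates for all mixtures of finitely many source distributions. Our attacks form an infinite-dimensional family.

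## 2 BACKGROUND

### 2.1 NOTATIONS

Inputs lie in $\mathbb R^d$ and labels in $[c]$. The base models $g,h:\mathbb R^d\to\mathbb R^c$ are Borel functions. Their predicted labels are $\hat g(z)$ and $\hat h(z)$, with ties broken by the smallest index. We write $\mathbb I$ for an indicator and $\Pi_{[0,1]}$ for the projection onto $[0,1]$.

The data distribution is $\mathcal D$. For $p\in[1,\infty]$, the attack ball and its Euclidean radius are
$$B=\{\delta:\|\delta\|_p\le\epsilon\},\qquad r=\max_{\delta\in B}\|\delta\|_2 .$$

### 2.2 ADAPTIVE SMOOTHING

The mixed classifier of Bai et al. [2022] has logits
$$g_i^\alpha(z)=\frac{g_i(z)+\alpha R_i(z)h_i(z)}{1+\alpha R_i(z)},\qquad R_i(z)=\frac{\|\nabla g_i(z)\|_{p*}}{\|\nabla h_i(z)\|_{p*}},$$
with $g^0=g$ and $g^\infty=h$. Our policies use only $\alpha\in\{0,\infty\}$, so they require no gradients. We improve the following result.

**Theorem A** [Bai et al., 2022, Theorem 3]. *Let $\mathcal D$ be a test set in which the $\epsilon$-balls around differently labeled points are disjoint, and let $h$, $\nabla g$, and $\nabla h$ be bounded. There is a function $\alpha(\cdot)$ such that, for every distribution $\mathcal F$ on $B$, the accuracy of $g^\alpha$ on $x+\delta$, with $(x,y)\sim\mathcal D$ and $\delta\sim\mathcal F$, is at least that of both $g$ and $h$.*

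In this statement, $\delta$ is drawn independently of $(x,y)$. This covers arbitrary bounded additive noise and universal perturbations [Moosavi-Dezfooli et al., 2017]. Under separation, the proof also works for input-dependent perturbations. We keep the independence, and Theorem 4 shows that it cannot be dropped together with separation.

### 2.3 LABEL-FREE RISK ESTIMATES

Accuracy cannot be estimated from unlabeled data under arbitrary distribution shifts [Garg et al., 2022]. Under label shift, it can be estimated by inverting a confusion matrix [Lipton et al., 2018]. Wu et al. [2021] combine that estimate with the online gradient method of Zinkevich [2003], and a similar idea appears in partial monitoring [Piccolboni and Schindelhauer, 2001].

We borrow this template. Those results assume that a finite linear system can be solved. Our system has one equation for each $\delta\in B$, and our main task is to prove that it has a solution of controlled size.

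## 3 ADAPTIVE SMOOTHING ON OVERLAPPING CLASSES

We evaluate the classifier on $T$ queries. In round $t$, the attacker chooses $\delta_t\in B$, possibly at random and with full knowledge of the earlier rounds. A fresh pair $(x_t,y_t)\sim\mathcal D$ is drawn, and the classifier receives $z_t=x_t+\delta_t$. It is never told $x_t$, $y_t$, $\delta_t$, or whether it was correct.

Let $A_T(\cdot)$ denote the expected fraction of correct predictions on this stream, and define
$$\mathrm{Reg}_T=\max\{A_T(g),A_T(h)\}-A_T(g^\alpha).$$
Theorem A says that $\mathrm{Reg}_1\le0$ against every attacker.

### 3.1 A POLICY WITH ONE SCALAR OF MEMORY

Let $\mathcal D$ be uniform on any list of $N$ labeled points. Repeated inputs with conflicting labels are allowed. Let $U$ be the set of points within $\ell_p$ distance $\epsilon$ of two differently labeled entries, and define the overlap
$$\omega=\sup_{\delta\in B}\ \mathbb P_{(x,y)\sim\mathcal D}[x+\delta\in U].$$

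An attacked input outside $U$ has only one possible label. There we follow Bai et al. [2022], using $g$ if it predicts that label and $h$ otherwise. Inside $U$, we use $g$ with probability $\pi_t$ and $h$ with probability $1-\pi_t$. After every query, we update
$$\pi_{t+1}=\Pi_{[0,1]}\big(\pi_t+\eta\,\psi(z_t)\big),\qquad \pi_1=\tfrac12. \tag{1}$$
The score $\psi:\mathbb R^d\to\mathbb R$ and the step size $\eta\ge0$ are fixed in advance. Like the policy in Theorem A, they may depend on $\mathcal D$.

### 3.2 THEORETICAL ACCURACY GUARANTEE

Let $s$ be the smallest Euclidean distance between distinct inputs of $\mathcal D$, with $s=\infty$ if there is only one. Set $k=\lfloor r^2/s^2\rfloor$.

**Theorem 1.** *For every such $\mathcal D$ and all $g,h,\epsilon,T$, there are explicit $\psi$ and $\eta$ for which the policy (1) satisfies, against every attacker,*
$$\mathrm{Reg}_T\le\frac\omega2\,\min\left\{1,\ \sqrt{\frac{2N^{2k+1}}{T}}\right\}.$$
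*The bound $\omega/2$ holds without memory, that is, with $\eta=0$.*

Appendix A.1 contains the proof. Under the assumption of Theorem A, the set $U$ is empty. Then $\omega=0$, the policy is a deterministic function of the current input, and Theorem A follows. Otherwise, the regret still tends to zero at every radius, even if the attack changes in each round. For a fixed ratio $r/s$, the number of queries required is polynomial in $N$ and independent of $d$ and $c$.

To construct $\psi$, we assign to each $\delta$ the data point that is extreme in the direction $\delta$. Any other perturbation that produces the same attacked input has squared norm larger by at least $s^2$. The equations for $\psi$ are therefore triangular, with at most $k+1$ levels.

## 4 EXTENDING THE GUARANTEE TO GENERAL DATA DISTRIBUTIONS

In this section we set $U=\mathbb R^d$, so that (1) selects the model on every query.

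### 4.1 LEARNING THE POLICY FOR SMOOTHED CLASSIFIERS

Suppose that the base classifiers are $\hat g(z+\xi)$ and $\hat h(z+\xi)$, where $\xi\sim\mathcal N(0,\sigma^2I_d)$ is drawn after the policy makes its choice. These are the noisy classifiers underlying randomized smoothing [Cohen et al., 2019], before any majority vote. In the next theorem, all accuracies refer to them.

**Theorem 2.** *There is a universal constant $C$ with the following property. Let $\mathcal D$ be any unknown distribution with $\|x\|_2\le\rho$, and let $r\le\rho$. From $n$ independent clean labeled samples, one can define a policy (1) such that, with probability at least $1-\beta$ over the samples,*
$$\mathrm{Reg}_T\le e^{C(1+\rho^2/\sigma^2)}\left(\sqrt{\frac{\log(2/\beta)}{n}}+\frac1{\sqrt T}\right)$$
*against every attacker, including one who knows the samples.*

The bound does not depend on the dimension, the number of classes, or the complexity of $g$ and $h$. The proof, in Appendix A.2, rests on a dimension-free division inequality. It adapts the classical argument of Malgrange [1956] for convolution equations by averaging over Gaussian complex lines.

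### 4.2 UNMODIFIED CLASSIFIERS ON CONTINUOUS DATA

We now return to arbitrary deterministic base classifiers and allow the policy to depend on $\mathcal D$.

**Theorem 3.** *The following hold uniformly over attackers, for suitable policies (1).*

*(a) If the input $x$ has a Lebesgue density, then $\mathrm{Reg}_T\le o(1)$ as $T\to\infty$.*

*(b) Suppose that $x=x^0+\xi$, where $(x^0,y)$ has any distribution with $\|x^0\|_2\le\rho$ and $\xi\sim\mathcal N(0,\sigma^2I_d)$ is independent of it. If $r\le\rho$, then $\mathrm{Reg}_T\le T^{-1/2+o(1)}$, where the $o(1)$ term depends only on $T$ and $\rho/\sigma$.*

Appendix A.3 gives the proof. Part (b) covers Gaussian mixtures with any number of components, in which every input is compatible with every class that occurs.

## 5 LIMITS OF ADAPTIVE SMOOTHING

The next result applies to randomized policies with unlimited memory that know $\mathcal D$. Parts (a)–(c) allow any mixture whose $i$-th logit lies between $g_i$ and $h_i$, and hence any value of $\alpha$. Part (d) concerns policies that select one of the two noisy classifiers of Section 4.1. Unless stated otherwise, the attacker uses one fixed distribution $\mathcal F$.

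**Theorem 4.** *In each case below, there are smooth bounded base models with bounded gradients for which every policy suffers the stated regret under some attack.*

*(a) Let $\mathcal D$ be any test set of $N$ distinct inputs that violates the separation assumption. Then $\mathrm{Reg}_T\ge1/(12N\sqrt T)$. If two differently labeled balls share more than one point and the perturbation may depend on the input, then $\mathrm{Reg}_T\ge1/(2N)$ for all $T$.*

*(b) For every $N\ge2$, there is a test set in $\mathbb R$ such that, whenever $s/2\le r<s$,*
$$\mathrm{Reg}_T\ge\tfrac1{24}\min\{1,\sqrt{N/T}\}.$$
*At $r=s/2$, every memoryless policy has $\mathrm{Reg}_T\ge\omega/2$.*

*(c) For every integer $\ell\ge1$ and infinitely many $N$, there is an instance with $r/s\le2^{5\ell+6}$ on which $\mathrm{Reg}_T\ge1/4$ for all $T\le N^\ell/2$.*

*(d) For every $d$, there is an instance of Theorem 2 with $\rho^2/\sigma^2=81d$ on which $\mathrm{Reg}_T\ge1.35^d/(12\sqrt T)$ for all $T\ge4^d$.*

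The proof appears in Appendix A.4. Theorem 1 and part (a) give a dichotomy for every test set with distinct inputs. Either the classes are separated and zero regret is achievable, or the optimal regret for worst-case base models is $\Theta(T^{-1/2})$.

Part (b) shows that the worst-case order $\min\{1,\sqrt{N/T}\}$ is exact in the regime $r<s$, and that the memoryless constant $1/2$ is exact. Part (c) shows that the exponent of $N$ must grow with $r/s$. Part (d) shows that the factor $e^{\Theta(\rho^2/\sigma^2)}$ in Theorem 2 is unavoidable.

## 6 CONCLUSIONS

The guarantee of adaptive smoothing extends to overlapping classes once the policy may remember one scalar computed from unlabeled queries. The loss on a finite test set decays at the optimal rate $T^{-1/2}$. For smoothed classifiers, the policy can also be learned from clean data with a dimension-free bound.

These results are information-theoretic, and their constants can be large. They leave open the exact exponent of $N$ in the required number of queries for large $r/s$, which we place between orders $\log(r/s)$ and $(r/s)^2$.

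## References

Y. Bai, B. G. Anderson, and S. Sojoudi. Improving the accuracy-robustness trade-off of classifiers via local adaptive smoothing. Manuscript, 2022.

Y. Bai, B. G. Anderson, A. Kim, and S. Sojoudi. Improving the accuracy-robustness trade-off of classifiers via adaptive smoothing. *SIAM Journal on Mathematics of Data Science*, 2024a.

Y. Bai, M. Zhou, V. M. Patel, and S. Sojoudi. MixedNUTS: Training-free accuracy-robustness balance via nonlinearly mixed classifiers. *Transactions on Machine Learning Research*, 2024b.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. In *NeurIPS*, 2019.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

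C. Cortes, M. Mohri, and Y. Zhong. A theoretical framework for modular learning of robust generative models. arXiv:2602.17554, 2026.

S. Garg, S. Balakrishnan, Z. C. Lipton, B. Neyshabur, and H. Sedghi. Leveraging unlabeled data to predict out-of-distribution performance. In *ICLR*, 2022.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

Z. C. Lipton, Y.-X. Wang, and A. Smola. Detecting and correcting for label shift with black box predictors. In *ICML*, 2018.

B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Annales de l'Institut Fourier*, 1956.

Y. Mansour, M. Mohri, and A. Rostamizadeh. Domain adaptation with multiple sources. In *NeurIPS*, 2008.

S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, and P. Frossard. Universal adversarial perturbations. In *CVPR*, 2017.

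A. Piccolboni and C. Schindelhauer. Discrete prediction games with arbitrary feedback and loss. In *COLT*, 2001.

M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. In *ICML*, 2020.

R. Wu, C. Guo, Y. Su, and K. Q. Weinberger. Online adaptation to label distribution shift. In *NeurIPS*, 2021.

X. Zhang, K. Xu, Z. Hu, and R. Wang. Optimizing robustness and accuracy in mixture of experts: A dual-model approach. In *ICML*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A PROOFS

### A.1 PROOF OF THEOREM 1

Let $S_g(z,y)$ and $S_h(z,y)$ be the probabilities that the base classifiers output $y$ on input $z$. For deterministic classifiers, these are indicators. Define
$$\gamma(\delta)=\mathbb E_{(x,y)\sim\mathcal D}\big[(S_g-S_h)(x+\delta,y)\,\mathbb I(x+\delta\in U)\big].$$
We use two lemmas, proved in Appendices A.1.1 and A.1.2. The first also applies when $U=\mathbb R^d$.

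**Lemma 5.** *With $\eta=0$, the policy (1) has $\mathrm{Reg}_T\le\frac12\sup_B|\gamma|$. If $V>0$ and a Borel score $\psi$ satisfies*
$$|\mathbb E_x\psi(x+\delta)-\gamma(\delta)|\le b,\qquad \mathbb E_x\psi(x+\delta)^2\le V\qquad\text{for all }\delta\in B,$$
*then $\eta=1/(2\sqrt{VT})$ gives $\mathrm{Reg}_T\le b+\frac12\sqrt{V/T}$.*

**Lemma 6.** *In the setting of Theorem 1, every Borel function $\gamma:B\to[-\omega,\omega]$ admits a Borel score $\psi$ such that*
$$\mathbb E_x\psi(x+\delta)=\gamma(\delta),\qquad \mathbb E_x\psi(x+\delta)^2\le2\omega^2N^{2k+1}\qquad\text{for all }\delta\in B.$$

By definition, $|\gamma|\le\omega$. If $\omega=0$ or $T\le2N^{2k+1}$, take $\eta=0$ in Lemma 5. Otherwise, take the score from Lemma 6 and apply Lemma 5 with $b=0$ and $V=2\omega^2N^{2k+1}$. $\square$

#### A.1.1 Proof of Lemma 5

Condition on the earlier rounds and on $\delta_t$. Then $\pi_t$ is fixed and $(x_t,y_t)\sim\mathcal D$.

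Outside $U$, the mixture is correct whenever either base model is. Inside $U$, its success probability is $\pi_tS_g+(1-\pi_t)S_h$. Its conditional expected shortfall relative to a base model is therefore at most $(q-\pi_t)\gamma(\delta_t)$, where $q=1$ for $g$ and $q=0$ for $h$. Setting $\pi_t=1/2$ proves the first claim.

For the second claim, this shortfall is at most $b$ plus the conditional expectation of $(q-\pi_t)\psi(z_t)$. Projection does not increase the distance to $q$, so
$$(\pi_{t+1}-q)^2\le(\pi_t-q)^2-2\eta(q-\pi_t)\psi(z_t)+\eta^2\psi(z_t)^2 .$$
Summing and taking expectations gives
$$\mathbb E\sum_{t=1}^T(q-\pi_t)\psi(z_t)\le\frac1{8\eta}+\frac{\eta TV}2=\frac{\sqrt{VT}}2 .$$
Dividing by $T$ completes the proof. $\square$

#### A.1.2 Proof of Lemma 6

Let $X$ be the set of distinct inputs, listed in a fixed order, and let $w(x)\ge1/N$ be the mass of $x$. For $\delta\in B$, let $v(\delta)$ be the first maximizer of $\langle x,\delta\rangle$ over $X$, and put $\Phi(\delta)=v(\delta)+\delta$.

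Suppose that $x+\delta=\Phi(\delta')$, where $x\in X$ and $\delta\ne\delta'$ lie in $B$. Then $x\ne v(\delta')$ and $\delta=\delta'+v(\delta')-x$. By the choice of $v(\delta')$,
$$\|\delta\|_2^2=\|\delta'\|_2^2+2\langle v(\delta')-x,\delta'\rangle+\|v(\delta')-x\|_2^2\ \ge\ \|\delta'\|_2^2+s^2. \tag{2}$$
In particular, $\Phi$ is injective, since $\Phi(\delta)=\Phi(\delta')$ would give (2) in both directions.

Call $\lfloor\|\delta\|_2^2/s^2\rfloor\in\{0,\dots,k\}$ the level of $\delta$. Set $\psi=0$ outside $\Phi(B)$. By induction on the level, define
$$\psi(\Phi(\delta))=\frac1{w(v(\delta))}\Big(\gamma(\delta)-\sum_{x\in X\setminus\{v(\delta)\}}w(x)\,\psi(x+\delta)\Big). \tag{3}$$
If $x\ne v(\delta)$, then $x+\delta$ either lies outside $\Phi(B)$ or equals $\Phi(\delta')$ for some $\delta'\ne\delta$. In the latter case, (2) shows that $\delta'$ has a lower level. Thus (3) is well defined. The map $\Phi$ is a translation on each of finitely many Borel sets, so $\psi$ is Borel. Rearranging (3) gives $\mathbb E_x\psi(x+\delta)=\gamma(\delta)$.

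We claim that every $\delta$ of level $j$ satisfies
$$w(v(\delta))\,|\psi(\Phi(\delta))|\le\omega N^j,\qquad\text{and hence}\qquad|\psi(\Phi(\delta))|\le\omega N^{j+1}.$$
For $j=0$, the sum in (3) vanishes and the claim follows. For $j\ge1$, induction bounds the expression in parentheses in (3), in absolute value, by $\omega+(1-1/N)\omega N^j\le\omega N^j$.

Consequently, the point $v(\delta)$ contributes at most $\omega^2N^{2k+1}$ to $\mathbb E_x\psi(x+\delta)^2$. Every other point has $|\psi(x+\delta)|\le\omega N^k$. The total is at most $2\omega^2N^{2k+1}$. $\square$

### A.2 PROOF OF THEOREM 2

Rescale so that $\sigma=1$. Let $\theta=(\theta'+\mathrm i\theta'')/\sqrt2$, where $\theta'$ and $\theta''$ are independent standard Gaussian vectors. For $u\in\mathbb R^d$, write
$$e_u(\theta)=\exp\Big(\sum_j\theta_ju_j\Big),\qquad W_u(\xi)=\exp\big(\langle u,\xi\rangle-\|u\|_2^2/2\big).$$
The function $W_u$ is the density of $u+\xi$ relative to that of $\xi$. The Gaussian moment generating function gives
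$$\mathbb E\big[e_u(\theta)\overline{e_v(\theta)}\big]=\mathbb E[W_uW_v]=e^{\langle u,v\rangle},\qquad\|e_u(2\theta)\|_{L^q}=e^{q\|u\|_2^2}. \tag{4}$$

Set $K=2e^{36\rho^2}$. In the next two lemmas, $\mu$ is any probability distribution on $\{\|x\|_2\le\rho\}$, and $M=\mathbb E_{x\sim\mu}e_x$. They are proved in Appendices A.2.1 and A.2.2.

**Lemma 7.** *Every finite complex linear combination $f$ of the functions $e_u$ satisfies*
$$\|f(\theta)\|_{L^2}\le K\,\|M(2\theta)f(2\theta)\|_{L^4}.$$

**Lemma 8.** *For every Borel $\varphi:\mathbb R^d\to[-1,1]$, there is a function $\Lambda(\theta)$ with $\|\Lambda\|_{L^{4/3}}\le K$ such that $\Psi(z)=\operatorname{Re}\mathbb E[\Lambda(\theta)e_z(2\theta)]$ satisfies*
$$\mathbb E_{x\sim\mu}\Psi(x+\delta)=\mathbb E_\xi\,\varphi(\delta+\xi)\qquad\text{for all }\delta\in\mathbb R^d.$$

Define
$$\varphi(u)=\mathbb E_{(x,y)\sim\mathcal D}\big[\mathbb I(\hat g(x+u)=y)-\mathbb I(\hat h(x+u)=y)\big], \tag{5}$$
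so that $\gamma(\delta)=\mathbb E\varphi(\delta+\xi)=\mathbb E[\varphi(\xi)W_\delta(\xi)]$. Let $M$ correspond to the input distribution of $\mathcal D$. Let $\mu_n$, $M_n$, and $\varphi_n$ be the empirical versions of that distribution, $M$, and $\varphi$.

Take $\psi$ to be the function $\Psi$ that Lemma 8 provides for $\mu_n$ and $\varphi_n$. It depends on $\mathcal D$ only through the samples. Attacked inputs have norm at most $2\rho$, so Hölder's inequality and (4) give $|\psi(x+\delta)|\le Ke^{16\rho^2}$. We may therefore take $V=K^2e^{32\rho^2}$.

For the bias, Lemma 8 gives
$$\mathbb E_x\psi(x+\delta)-\gamma(\delta)=\operatorname{Re}\mathbb E\big[\Lambda\,(M-M_n)(2\theta)\,e_\delta(2\theta)\big]+\mathbb E\big[(\varphi_n-\varphi)(\xi)\,W_\delta(\xi)\big].$$
By Hölder's inequality and (4), its absolute value is bounded, for all $\delta\in B$, by
$$b=Ke^{8\rho^2}\|(M-M_n)(2\theta)\|_{L^8}+e^{\rho^2/2}\|(\varphi_n-\varphi)(\xi)\|_{L^2}.$$

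The second norm has expectation at most $n^{-1/2}$ over the samples. For the first norm, the Marcinkiewicz–Zygmund inequality gives, at each fixed $\theta$,
$$\mathbb E_{\text{samples}}|(M-M_n)(2\theta)|^8\le C_0n^{-4}\,\mathbb E_x|e_x(2\theta)|^8,$$
with a universal $C_0$. Integrating over $\theta$ shows that this norm has expectation at most $C_0^{1/8}e^{8\rho^2}n^{-1/2}$.

Replacing one sample changes the first norm by at most $2e^{8\rho^2}/n$ and the second by at most $2/n$. McDiarmid's inequality thus gives $b\le e^{C(1+\rho^2)}\sqrt{\log(2/\beta)/n}$ with probability at least $1-\beta$. Apply Lemma 5 conditionally on the samples. $\square$

#### A.2.1 Proof of Lemma 7

Fix $\theta$ with $f(\theta)\ne0$, and consider the entire functions $\lambda\mapsto f(\lambda\theta)$ and $\lambda\mapsto M(\lambda\theta)$. Let $\oint$ denote the average over the circle $|\lambda|=2$. The Poisson kernel of this circle at the point $1$ is $P(\lambda)=3/|\lambda-1|^2$. It satisfies $0\le P\le3$ and $\oint P=1$.

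Since $M(0)=1$, subharmonicity gives $\oint\log|M(\lambda\theta)|\ge0$. Hence
$$\oint\log^-|M(\lambda\theta)|\le\oint\log^+|M(\lambda\theta)|,$$
where $\log^\pm$ denote the positive and negative parts of the logarithm. Subharmonicity of $\log|f(\lambda\theta)|$ now yields
$$\log|f(\theta)|\le\oint P\log|f(\lambda\theta)|\le\oint P\log|(Mf)(\lambda\theta)|+3\oint\log^+|M(\lambda\theta)|.$$
Applying Jensen's inequality to each term gives
$$|f(\theta)|^2\le\Big(\oint P\,|(Mf)(\lambda\theta)|^4\Big)^{1/2}\Big(\oint\max\{1,|M(\lambda\theta)|\}^{12}\Big)^{1/2}.$$
This also holds when $f(\theta)=0$.

For $|\lambda|=2$, the vector $\lambda\theta$ has the same distribution as $2\theta$. Taking expectations and using the Cauchy–Schwarz inequality gives
$$\|f(\theta)\|_{L^2}^2\le\|(Mf)(2\theta)\|_{L^4}^2\,\big(1+\mathbb E|M(2\theta)|^{12}\big)^{1/2}.$$
By Jensen's inequality and (4), $\mathbb E|M(2\theta)|^{12}\le e^{144\rho^2}$. Finally, $(2e^{144\rho^2})^{1/4}\le K$. $\square$

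#### A.2.2 Proof of Lemma 8

Let $f=\sum_ja_je_{\delta_j}$ be a finite sum with $a_j\in\mathbb C$. By (4) and Lemma 7,
$$\Big|\sum_ja_j\,\mathbb E\varphi(\delta_j+\xi)\Big|\le\Big\|\sum_ja_jW_{\delta_j}\Big\|_{L^2}=\|f(\theta)\|_{L^2}\le K\|(Mf)(2\theta)\|_{L^4}.$$
Thus $(Mf)(2\theta)\mapsto\sum_ja_j\mathbb E\varphi(\delta_j+\xi)$ is a well-defined linear functional of norm at most $K$ on a subspace of $L^4$. The Hahn–Banach theorem and $L^4$ duality provide $\Lambda$ with $\|\Lambda\|_{L^{4/3}}\le K$ and
$$\mathbb E\varphi(\delta+\xi)=\mathbb E[\Lambda\,M(2\theta)e_\delta(2\theta)]=\mathbb E_{x\sim\mu}\mathbb E[\Lambda\,e_{x+\delta}(2\theta)].$$
Taking real parts proves the identity. The function $\Psi$ is continuous because $z\mapsto e_z(2\theta)$ is continuous in $L^4$. $\square$

### A.3 PROOF OF THEOREM 3

**Part (a).** Let $f_y$ be the joint density of the input and the label $y$. Then
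$$\gamma(\delta)=\sum_y\int(S_g-S_h)(z,y)\,f_y(z-\delta)\,dz,$$
which is continuous because translation is continuous in $L^1$.

We claim that the functions $\delta\mapsto\mathbb E_x\psi(x+\delta)$, with $\psi$ bounded and continuous, are dense in $C(B)$. Suppose that a finite signed measure $\nu$ on $B$ annihilates them. Testing with sines and cosines gives
$$\mathbb E e^{\mathrm i\langle u,x\rangle}\int e^{\mathrm i\langle u,\delta\rangle}d\nu(\delta)=0\qquad\text{for all }u\in\mathbb R^d.$$
The first factor is nonzero near $u=0$. The second is analytic because $B$ is compact, so it vanishes identically. Hence $\nu=0$, and the claim follows from the Hahn–Banach theorem.

For every $b>0$, some bounded score therefore has bias at most $b$ on $B$. Apply Lemma 5, letting $b$ decrease sufficiently slowly with $T$.

**Part (b).** Rescale so that $\sigma=1$, and define $\varphi$ by (5) with $x^0$ in place of $x$. Again $\gamma(\delta)=\mathbb E\varphi(\delta+\xi)$. Lemma 8, applied to the distribution of $x^0$, gives $\Lambda$ and $\Psi$ with $\mathbb E\Psi(x^0+\delta)=\gamma(\delta)$.

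The policy observes $u+\xi$, where $u=x^0+\delta$ has norm at most $2\rho$. We estimate $\Psi(u)$ by truncation and Hermite polynomials, a standard method [Cai and Low, 2011]. The probabilists' Hermite polynomials $H_I$, indexed by multi-indices, are orthogonal and satisfy $\mathbb EH_I(\xi)^2=I!$ and $\mathbb EH_I(u+\xi)=u^I$. For an integer $J$, set
$$\lambda_I=\mathbb E[\Lambda\theta^I],\qquad\psi(z)=\sum_{|I|\le J}\frac{2^{|I|}\operatorname{Re}\lambda_I}{I!}H_I(z).$$
Then $\mathbb E\psi(u+\xi)=\operatorname{Re}\mathbb E\big[\Lambda\sum_{j\le J}(2\theta^\top u)^j/j!\big]$. Moreover,
$$\|(\theta^\top u)^j\|_{L^4}=\|u\|_2^j\big((2j)!\big)^{1/4}\le(\sqrt2\|u\|_2)^j\sqrt{j!}.$$
The bias is therefore at most $b=K\sum_{j>J}(6\rho)^j/\sqrt{j!}$.

For the second moment, we use Gaussian hypercontractivity: a polynomial $Q$ of degree at most $J$ in Gaussian variables satisfies $\|Q\|_{L^4}\le3^{J/2}\|Q\|_{L^2}$ [Janson, 1997]. The complex-valued case follows by treating real and imaginary parts.

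Put $Z=\sum_{|I|\le J}|\lambda_I|^2/I!$ and $Q=\sum_{|I|\le J}\overline{\lambda_I}\theta^I/I!$. The monomials $\theta^I$ are orthogonal with squared norms $I!$, so
$$Z=\mathbb E[\Lambda Q]\le K3^{J/2}\sqrt Z.$$
Thus $\mathbb E\psi(\xi)^2\le4^JZ\le12^JK^2$, and
$$\mathbb E\psi(u+\xi)^2=\mathbb E[\psi(\xi)^2W_u]\le\|\psi(\xi)\|_{L^4}^2\|W_u\|_{L^2}\le36^JK^2e^{2\rho^2}=:V.$$
The choice $J=\lceil2\log T/\log\log T\rceil$ gives $b\le T^{-1+o(1)}$ and $V=T^{o(1)}$. Lemma 5 completes the proof. $\square$

### A.4 PROOF OF THEOREM 4

Consider two attacks, indexed by $+$ and $-$, that produce finitely supported input distributions $Q_+$ and $Q_-$. Let $\tau$ be their total variation distance, and define
$$\Delta_\pm(z)=\mathbb E_\pm\big[(S_g-S_h)(z,y)\,\mathbb I(x+\delta=z)\big].$$
The following version of Le Cam's two-point argument is proved in Appendix A.4.1.

**Lemma 9.** *Suppose that $\Delta_+=-\Delta_-\ge0$, and let $a=\sum_z\Delta_+(z)$. For any policy that selects one of the two base classifiers, some fixed mixture of the two attacks gives*
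$$\mathrm{Reg}_T\ge\frac a4\min\{1,(8T\tau)^{-1/2}\}.$$
*If $\tau=0$ or the policy is memoryless, one of the two attacks gives $\mathrm{Reg}_T\ge a/2$.*

In parts (a)–(c), we specify predicted labels only at the finitely many attacked inputs. We use one-hot logits there and extend them by smooth bump functions. In the binary examples (b) and (c), every permitted mixture then outputs one of the two base predictions. In (a), we ensure the same by setting the logits of all classes other than $y_1$ and $y_2$ to $-1$.

**Part (a).** Let $z_0$ be within distance $\epsilon$ of inputs $x_1,x_2$ with labels $y_1\ne y_2$. Use the constant attacks $\delta=z_0-x_1$ and $\delta=z_0-x_2$. Let $g$ always predict $y_1$, and let $h$ differ from it only by predicting $y_2$ at $z_0$. Since the inputs are distinct, $\Delta_\pm(z)=\pm\mathbb I(z=z_0)/N$. Lemma 9 with $a=1/N$ and $\tau\le1$ gives the first claim.

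If the two balls share more than one point, they share a segment. Choose distinct $z_0,z_1$ on it that are not data points. One input-dependent attack sends $(x_1,x_2)$ to $(z_0,z_1)$, and the other sends them to $(z_1,z_0)$. Both leave the remaining points fixed. With base models as above, $a=1/N$ and $\tau=0$.

**Part (b).** Give the points $1,\dots,N$ alternating binary labels, so that $s=1$. Use the attacks $\delta=\pm1/2$. At $z\in\{3/2,\dots,N-1/2\}$, let $g$ predict the label of $z-1/2$ and $h$ the label of $z+1/2$. Let them agree at $1/2$ and $N+1/2$.

Lemma 9 applies with $a=(N-1)/N\ge1/2$ and $\tau=1/N$. When $r=1/2$, we also have $\omega=a$. Both claims follow.

**A construction for parts (c) and (d).** Take $p=2$ and an even integer $L$. Let $x$ be uniform on a binary linear code $\mathcal C\subseteq\{0,1\}^d$, with label $y=(-1)^{\sum_jx_j}$. The attacks $+$ and $-$ draw $\delta$ uniformly from the points of $\{0,\dots,L-1\}^d$ with even and odd coordinate sum, respectively. Translating the perturbations and the base models by a common vector places the attacks in the ball of radius $r=(L-1)\sqrt d/2$. We keep the untranslated coordinates, in which
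$$y=\pm(-1)^{\sum_jz_j}\quad\text{under attack }\pm. \tag{6}$$

The mass function of $x$ on $\{0,1\}^d$ is $2^{-d}\sum_{w\in\mathcal C^\perp}(-1)^{\langle w,x\rangle}$. Therefore
$$\frac{Q_+-Q_-}2=\sum_{w\in\mathcal C^\perp}\ \bigotimes_{j=1}^d\Big[\tfrac12\big(1,(-1)^{w_j}\big)*\tfrac1L(1,-1,\dots,1,-1)\Big], \tag{7}$$
where $*$ is convolution of sequences indexed from zero. Every factor has $\ell_1$ norm at most $1$. If $w_j=0$, the factor is supported on $\{0,L\}$ and has norm $1/L$.

**Part (c).** Let $d$ be large and even, and generate $\mathcal C$ by a uniformly random binary $(d/2)\times d$ matrix. A Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. By a union bound, each of the following events has probability at most $2^{-0.03d}$:

- Some nonzero message has a codeword of weight at most $d/10$.
- Some word of $\mathcal C^\perp$ has at most $d/10$ zeros.

Fix a code for which neither occurs. Then $N=|\mathcal C|=|\mathcal C^\perp|=2^{d/2}$ and $s\ge\sqrt{d/10}$. With $L=2^{5(\ell+1)}$, we obtain $r/s\le2L=2^{5\ell+6}$. Equation (7) gives $\tau\le NL^{-d/10}=N^{-\ell}$.

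Let $g$ predict $(-1)^{\sum_jz_j}$ and $h$ the opposite label. By (6), $g$ is always correct under one attack and $h$ under the other. The distributions of the two streams differ by at most $T\tau$ in total variation. In each round, the two error probabilities of any policy therefore sum to at least $1-T\tau\ge1/2$. One attack gives $\mathrm{Reg}_T\ge1/4$.

**Part (d).** Take $\mathcal C=\{0,1\}^d$, $L=4$, $\sigma=1/6$, and $\rho=3\sqrt d/2$. Then $\rho^2/\sigma^2=81d$. By (7), $Q_+$ and $Q_-$ agree outside $\{0,4\}^d$, and $\tau=4^{-d}$.

Let $f(u)=\prod_j\big(-\sin(3\pi u_j/4)\big)$. Give $g$ the logits $(f,-f)$ for the labels $(+1,-1)$, and set $h=-g$. For the noisy classifiers,
$$(S_g-S_h)(z,y)=y\prod_jG(z_j),\qquad G(t)=\mathbb E\operatorname{sgn}\big(-\sin(3\pi(t+\xi_1)/4)\big).$$
Symmetry gives $G(0)=G(4)=0$. Each $t\in\{1,2,3\}$ lies at least $1/3=2\sigma$ from every zero of the sine, so $(-1)^tG(t)\ge0.9$.

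By (6), $\Delta_\pm(z)=\pm Q_\pm(z)\prod_j|G(z_j)|$. These functions vanish on $\{0,4\}^d$, so $\Delta_+=-\Delta_-\ge0$. Under $(Q_++Q_-)/2$, the coordinates are independent, and each lies in $\{1,2,3\}$ with probability $3/4$. Hence $a\ge0.675^d$. For $T\ge4^d$, Lemma 9 gives
$$\mathrm{Reg}_T\ge\frac{0.675^d\,2^d}{4\sqrt{8T}}\ge\frac{1.35^d}{12\sqrt T}.\qquad\square$$

#### A.4.1 Proof of Lemma 9

For $\kappa\in[-1,1]$, use attack $+$ with probability $(1+\kappa)/2$ and attack $-$ otherwise, independently in each round. Denote the resulting input distribution by $Q_\kappa$. Let $P_{t,\kappa}(z)$ be the probability, over the earlier inputs and the policy's randomness, that the policy selects $g$ if it receives $z$ in round $t$.

Fix $\kappa>0$. Under $\kappa$, the shortfall relative to $g$ in round $t$ is $\kappa\sum_z\Delta_+(z)(1-P_{t,\kappa}(z))$. Under $-\kappa$, the shortfall relative to $h$ is $\kappa\sum_z\Delta_+(z)P_{t,-\kappa}(z)$. Their sum is at least
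$$\kappa a\Big(1-\max_z|P_{t,\kappa}(z)-P_{t,-\kappa}(z)|\Big). \tag{8}$$
If $\tau=0$ or the policy is memoryless, the maximum is zero. Taking $\kappa=1$ and averaging over $t$ gives the bound $a/2$.

In general, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives
$$\mathrm{KL}(Q_{\pm\kappa}\,\|\,Q_0)\le\kappa^2\sum_z\frac{(Q_+(z)-Q_-(z))^2}{2(Q_+(z)+Q_-(z))}\le\kappa^2\tau .$$
By Pinsker's inequality and the triangle inequality, the maximum in (8) is at most $\kappa\sqrt{2T\tau}$. For $\kappa=\min\{1,(8T\tau)^{-1/2}\}$, expression (8) is thus at least $\kappa a/2$. Averaging over $t$ shows that one of the two mixtures gives regret at least $\kappa a/4$. $\square$
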